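\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,dsfont,booktabs}
\usepackage[round]{natbib}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks=true,citecolor=blue,urlcolor=blue]{hyperref}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\Bias}{\operatorname{Bias}}
\newcommand{\RB}{\operatorname{RB}}
\newcommand{\Lap}{\mathscr{L}}
\newcommand{\ind}{\mathds{1}_{\{k=m\}}}
\newcommand{\dd}{\,{\rm d}}
\renewcommand{\le}{\leqslant}
\renewcommand{\ge}{\geqslant}

\title{\bf The bias of the extended Gini index estimator beyond gamma populations: ordering, sign and size}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

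\begin{abstract}
The estimator of the extended Gini index $IG_m(j,k)$ is known to be unbiased for gamma populations. In this paper, we describe its bias for other populations and for all ranks $1\le j<k\le m$. Our main result concerns a smooth density $f$ on $(0,\infty)$ and the family of densities proportional to $x^ae^{-zx}f(x)$. The relative bias is non-increasing in both $j$ and $k$, at every sample size and throughout this family, if and only if $(x^2f'/f)'''\ge0$. For $k=m$, the bias keeps one sign throughout the family if and only if $(xf'/f)''$ does, and gamma unbiasedness is the case $(xf'/f)''=0$. Under the first condition, a single moment inequality decides whether all the estimators are biased downward; for Pareto populations this happens exactly when the tail index is at least $3$. We also find the first-order bias for every positive population with finite mean. If the variance is infinite, every estimator with $k<m$ is eventually biased upward and every estimator with $k=m$ downward.
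\end{abstract}

\smallskip
\noindent
{\small {\bfseries Keywords.} Extended Gini index, finite-sample bias, gamma distribution, exponential tilting, Stein kernel.}\\
{\small {\bfseries Mathematics Subject Classification (2010).} MSC 60E15 $\cdot$ MSC 62E10 $\cdot$ MSC 62G30.}

\section{Introduction}

Inequality indices are often estimated from small samples, where bias matters. The extended Gini index $IG_m(j,k)$ of \cite{VS-ext} is the expected gap between the $j$th and $k$th smallest of $m$ incomes, divided by $m$ times the mean. The choice $(j,k)=(1,m)$ gives the $m$th Gini index \citep{GR} and, for $m=2$, the Gini coefficient. The other choices, which we call trimmed, were introduced to limit the influence of extreme incomes. \cite{VS-ext} expressed the expectation of the natural estimator as an alternating sum of double integrals and deduced that it is unbiased for gamma populations, extending \cite{Deltas} and \cite{Baydil}.

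Later work has enlarged the class of indices that are unbiased under the gamma law \citep{Shih,VS-lin,VSQ}. Outside that law, there are exact integral formulas for the bias \citep{dlP,VS-tilt,VS-lin} and explicit expressions for gamma mixtures \citep{VQ}. \cite{VS-lin} proved asymptotic unbiasedness, without a rate, under moment and lower-tail conditions. For the classical Gini coefficient, the term of order $1/n$ is known \citep{Monti,Davidson}, and \cite{Fontanari} obtained stable limit laws that point to a downward bias under infinite variance. These results do not show how the bias depends on $j$ and $k$, or whether a trimmed estimator overstates or understates its target. The kernel $x_{k:m}-x_{j:m}$ of a trimmed index is not convex, so comparisons of Lorenz curves do not settle the matter. We shall see that one population can produce biases of both signs.

In this paper, we answer these questions in terms of the function
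\[
\eta(x)=-\frac{xf'(x)}{f(x)},
\]
where $f$ is the population density. The function $1-\eta$ is the income-share elasticity of \cite{Esteban}, and $\eta$ is affine on $(0,\infty)$ exactly for gamma densities. Our main result, Theorem \ref{thm-order}, shows that if $(x\eta)'''\le0$, then at every sample size the relative biases of all the estimators are ordered by $j$ and $k$, strictly so unless $f$ is gamma. It also shows that this condition is necessary for the ordering to hold on the exponential family $x^ae^{-zx}f(x)$. Theorem \ref{thm-sign} gives the corresponding necessary and sufficient condition for the sign when $k=m$, and Corollary \ref{cor-all} determines when all pairs $(j,k)$ are biased downward. The unbiasedness theorem of \cite{VS-ext} is the equality case of these results. Theorem \ref{thm-size} requires only a finite mean and gives the size of the bias.

We start from the tilting representation of \cite{dlP}; see also \cite{VS-tilt}. We then compare the tilted laws in the star and convex transform orders, whose consequences for order statistics are classical \citep{vanZwet,BP}. The key new step is a convexity criterion for the kernel of \cite{Stein}, together with its converse.

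The paper is arranged as follows. Section \ref{sec2} studies the effect of exponential tilting on the population. Section \ref{sec3} contains the results on the bias. Section \ref{sec4} illustrates them by exact calculations, Section \ref{sec5} applies them to standard income models, and Section \ref{sec6} concludes.

\section{Extended Gini index under exponential tilting}\label{sec2}

Throughout, $X>0$ is a non-degenerate random variable with distribution function $F$, quantile function $Q$, mean $\mu<\infty$ and variance $\sigma^2\le\infty$. Let $X_{1:m}\le\cdots\le X_{m:m}$ be the order statistics of $m$ independent copies of $X$, and let $S_m$ be their sum. The {\bf extended Gini index} is
\[
IG_m(j,k)=p_k-p_j,\qquad p_r=\frac{\E[X_{r:m}]}{m\mu},\qquad 1\le j<k\le m.
\]
The $p_r$ are positive and add up to one, and $0<IG_m(j,k)<1$.

Let $\Lap(z)=\E[e^{-zX}]$. For $z\ge0$, the tilted law is ${\rm d}F_z(x)=e^{-zx}\dd F(x)/\Lap(z)$. A subscript or argument $z$ refers to this law, and we put $I(z)=p_k(z)-p_j(z)$. The functions $\mu_z$ and $p_r(z)$ are continuous on $[0,\infty)$. For $z>0$ we have $(\log\Lap)'(z)=-\mu_z$ and $\partial_z\mu_z=-\sigma_z^2$.

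We call a density $f$ {\bf smooth} on $(x_-,x_+)\subset(0,\infty)$ if it has finite mean, is positive and $C^4$ on that interval, and vanishes elsewhere. In that case,
\begin{align}
\E[X_{r:m}]&=r\binom mr\int_0^1u^{r-1}(1-u)^{m-r}Q(u)\dd u,\label{os}\\
\E[X_{r+1:m}-X_{r:m}]&=\binom mr\int_0^1u^{r}(1-u)^{m-r}Q'(u)\dd u.\label{sp}
\end{align}

\begin{remark}\label{rem-cheb}
In \eqref{os} and in \eqref{sp}, raising $r$ by one multiplies the integrand by a constant times the strictly increasing function $u/(1-u)$. Take the integrand as a weight, and let $\psi$ be continuous and integrable against it. By Chebyshev's covariance inequality, the weighted average of a non-increasing $\psi$ is strictly decreasing in $r$, unless $\psi$ is constant. The reverse holds for non-decreasing $\psi$.
\end{remark}

The {\bf Stein kernel} $\tau$ of a smooth density, and its ratio to $x$, are
\[
\tau(x)=\frac1{f(x)}\int_{x_-}^x(\mu-t)f(t)\dd t,\qquad h(x)=\frac{\tau(x)}x,\qquad x_-<x<x_+.
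\]
The kernel is positive, $\tau f$ tends to zero at both endpoints, and
\begin{equation}\label{ode}
\tau'=\mu-x+g\tau,\qquad\text{where } g=-f'/f=\eta/x.
\end{equation}
We shall also use the identity $(xf)'=(1-\eta)f$. For $f$ smooth on $(0,\infty)$, let $\mathcal F(f)$ be the set of densities with finite mean that are proportional to $x^ae^{-zx}f(x)$ for some $a,z\ge0$. Multiplication by $x^ae^{-zx}$ replaces $\eta$ by $\eta-a+zx$. Hence $\eta''$ and $(x\eta)'''$ are unchanged by tilting, and they are the same for all members of $\mathcal F(f)$.

\begin{proposition}\label{prop-flow}
Let $f$ be smooth. For $z>0$ and $0<u<1$,
\begin{equation}\label{flow}
\partial_z\log Q_z(u)=-h_z(Q_z(u)),\qquad \partial_z\log Q_z'(u)=-\tau_z'(Q_z(u)).
\end{equation}
If $Q_z/Q$ is a constant function for almost every $z>0$, then $X$ is gamma distributed.
\end{proposition}

\begin{proof}
We have $\partial_zf_z=(\mu_z-x)f_z$, so $\partial_zF_z=\tau_zf_z$. Differentiating $F_z(Q_z(u))=u$ gives $\partial_zQ_z=-\tau_z(Q_z)$, which is the first formula. By \eqref{ode}, the derivative of $\log f_z(Q_z)$ in $z$ is $\mu_z-Q_z+(g_z\tau_z)(Q_z)=\tau_z'(Q_z)$. Since $Q_z'=1/f_z(Q_z)$, the second formula follows.

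The last statement is essentially Theorem 4.1 of \cite{VS-tilt}. By the hypothesis and continuity, $\partial_z(1/\mu_z)=\sigma_z^2/\mu_z^2$ equals a constant $1/\alpha$ on $(0,\infty)$. Thus $\mu_z=\alpha/(\lambda+z)$ with $\lambda=\alpha/\mu$, and $\Lap(z)=(1+z/\lambda)^{-\alpha}$.
\end{proof}

\begin{proposition}\label{prop-star}
Let $f$ be smooth. If $x_+=\infty$ and $\eta$ is concave, then $h$ is non-decreasing. If $x_-=0$ and $\eta$ is convex, then $h$ is non-increasing.
\end{proposition}

\begin{proof}
For $c>0$ put $\Lambda=(\tau-cx)f$, so that
\[
\Lambda'/f=\mu-x-c+c\eta.
\]
In the first case, suppose that $h(x_1)>c>h(x_2)$ with $x_1<x_2$. Then $\Lambda(x_1)>0>\Lambda(x_2)$. At $x_-$ we have $\Lambda\le\tau f\to0$. Also $\Lambda\ge-cxf$, and $\liminf_{x\to\infty}xf(x)=0$ because $f$ is integrable. So $\Lambda'$ takes the signs $+,-,+$ at three increasing points. This is impossible, since $\Lambda'/f$ is concave.

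In the second case, suppose that $h(x_1)<c<h(x_2)$ with $x_1<x_2$. Now $\liminf_{x\to0}xf(x)=0$, and $\Lambda\le\tau f\to0$ at $x_+$. So $\Lambda'$ takes the signs $-,+,-$, which contradicts the convexity of $\Lambda'/f$.
\end{proof}

\begin{proposition}\label{prop-convex}
Let $f$ be smooth on $(0,\infty)$ with $(x\eta)'''\le0$. Then $\eta$ is concave and $\tau$ is convex. Moreover, $\alpha_0=1-\eta(0+)$ belongs to $(0,\infty]$ and $\tau'(0+)=\mu/\alpha_0$.
\end{proposition}

\begin{proof}
Since $(x^3\eta'')'=x^2(x\eta)'''$, the function $x^3\eta''$ is non-increasing. If it were positive somewhere, then $\eta''\ge c/x^3$ near zero for some $c>0$, and so $\eta(0+)=\infty$. Then $xf$ would be decreasing near zero, contradicting the integrability of $f$. Thus $\eta''\le0$, and $h'\ge0$ by Proposition \ref{prop-star}.

Differentiating \eqref{ode} twice gives $\tau'''-g\tau''=g''\tau+2g'\tau'=h\eta''+2xg'h'$. Therefore
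\begin{equation}\label{key}
(f\tau'')'=\frac{fh}{x^3}\,\Phi,\qquad \Phi=x^3\eta''+2BC,
\end{equation}
where
\[
B=x^2g'=x\eta'-\eta,\qquad C=\frac{x^2h'}h=\frac{x\tau'-\tau}h\ge0.
\]
The function $B$ is non-increasing, because $B'=x\eta''$.

Suppose that the open set $\{\tau''<0\}$ has a non-empty component $J$. Since $(x\tau'-\tau)'=x\tau''$ and $h$ is non-decreasing, $C$ is non-increasing on $J$. If $\Phi(x_0)>0$ at some $x_0\in J$, then $B(x_0)>0$, and hence $\Phi\ge\Phi(x_0)$ on $J\cap(0,x_0]$. So $J\cap\{\Phi>0\}$ is an initial segment of $J$. Fix any $x_0\in J$.

If $\Phi(x_0)>0$, then \eqref{key} gives $f\tau''\le(f\tau'')(x_0)<0$ on $J\cap(0,x_0]$. The left endpoint of $J$ cannot be a zero of $\tau''$, so it is $0$. A positive and strictly concave function on $(0,x_0]$ satisfies $x\tau'-\tau<0$, which contradicts $h'\ge0$.

If $\Phi(x_0)\le0$, then \eqref{key} gives $f\tau''\le(f\tau'')(x_0)<0$ on $J\cap[x_0,\infty)$, so $J$ is unbounded. Since $f+1/f\ge2$, we have $\int_{x_0}^\infty{\rm d}x/f=\infty$. Hence $\tau'\to-\infty$, which contradicts $\tau>0$. This proves that $\tau$ is convex.

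Finally, the concave function $\eta$ is non-decreasing, since otherwise $\eta\to-\infty$ and $f$ would eventually increase. If $\eta(0+)\ge1$, then $xf$ would be non-increasing and $f$ would not be integrable. So $\alpha_0>0$. It follows that $xf$ is increasing near zero, with limit $0$ there. L'H\^opital's rule applied to $h=\tau f/(xf)$ gives $h(0+)=\mu/\alpha_0$, and $\tau'(0+)=h(0+)$ by convexity.
\end{proof}

The next result recovers $\tau'$ from the spacings. It is needed for the converse statements.

\begin{proposition}\label{prop-local}
Let $f$ be smooth with $\sigma^2<\infty$. For $1\le r<m$,
\begin{equation}\label{trm}
t_{r,m}\equiv\frac{\Cov(X_{r+1:m}-X_{r:m},S_m)}{\E[X_{r+1:m}-X_{r:m}]}
=\frac{\E[\tau(X_{r+1:m})-\tau(X_{r:m})]}{\E[X_{r+1:m}-X_{r:m}]}.
\end{equation}
If $m\to\infty$ and $r/m\to u\in(0,1)$, then $t_{r,m}\to\tau'(Q(u))$. If $\tau'$ has a finite limit at $x_-$, then $t_{1,m}$ tends to that limit.
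\end{proposition}

\begin{proof}
Fubini's theorem gives Stein's identity $\Cov(X,\varphi(X))=\E[\tau(X)\varphi'(X)]$ for Lipschitz $\varphi$. In particular, $\E[\tau(X)]=\sigma^2$. Applying the identity in each coordinate yields $\Cov(X_{r:m},S_m)=\E[\tau(X_{r:m})]$, which proves \eqref{trm}.

Fix a small interval $V$ around $Q(u)$ or, in the second case, with left endpoint $x_-$. Let $A$ be the event that $X_{r:m}$ or $X_{r+1:m}$ lies outside $V$. For large $m$, on $A$, the number of observations below one of the endpoints of $V$ differs from its mean by at least a fixed positive multiple of $m$. This remains true after any one observation is deleted. By independence and Hoeffding's inequality, for some $c>0$,
\[
\E\Big[\mathds 1_A\sum_{i=1}^m\{X_i+\tau(X_i)\}\Big]=O(me^{-cm}).
\]
By \eqref{sp}, the denominator in \eqref{trm} decays more slowly than any exponential. So $A$ can be removed from both expectations without affecting the limit points. By the mean value theorem, the remaining ratio lies between $\inf_V\tau'$ and $\sup_V\tau'$. Shrinking $V$ completes the proof.
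\end{proof}

\section{Bias of extended Gini index estimator}\label{sec3}

Let $X_1,\ldots,X_n$, $n\ge m$, be independent copies of $X$, with average $\overline X$. The {\bf extended Gini index estimator} of \cite{VS-ext} can be written as
\begin{equation}\label{est}
\widehat{IG}_m(j,k)=\frac{R(X_1,\ldots,X_n)}{\overline X},\qquad
R(X_1,\ldots,X_n)=\frac1m\binom nm^{-1}\sum_{\bf i}(X_{k:{\bf i}}-X_{j:{\bf i}}).
\end{equation}
Here ${\bf i}$ runs over the subsamples of size $m$, and $X_{r:{\bf i}}$ is the $r$th smallest value in ${\bf i}$. The estimator takes values in $[0,1]$. Its bias and relative bias are
\[
\Bias_{n,m}(j,k)=\E[\widehat{IG}_m(j,k)]-IG_m(j,k),\qquad
\RB_{n,m}(j,k)=\frac{\Bias_{n,m}(j,k)}{IG_m(j,k)}.
\]
The following formula is a special case of Corollary 1 of \cite{dlP}.

\begin{proposition}\label{prop-mix}
Let $\pi_n$ be the probability measure on $(0,\infty)$ with density $n\mu_z\Lap^n(z)=-(\Lap^n)'(z)$. Then
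\begin{equation}\label{mix}
\E[\widehat{IG}_m(j,k)]=\int_0^\infty I(z)\,\pi_n({\rm d}z).
\end{equation}
\end{proposition}

\begin{proof}
Insert $1/\overline X=n\int_0^\infty e^{-zn\overline X}\dd z$ in \eqref{est}. Then apply Tonelli's theorem and the identity $\E[Re^{-zn\overline X}]=\Lap^n(z)\E_z[R]=\Lap^n(z)\mu_zI(z)$.
\end{proof}

We first treat arbitrary populations. Put
\[
\delta_n=\frac1\mu\,\E\Big[\frac{X^2}{X+n\mu}\Big],\qquad
\gamma_r=\frac{\Cov(X_{r:m},S_m)}{m\mu^2},\qquad
\varepsilon=\begin{cases}\gamma_j-\gamma_k,&k<m,\\ \gamma_j+\sum_{r<m}\gamma_r,&k=m.\end{cases}
\]
Note that $\delta_n\to0$ and that $n\delta_n$ increases to $\E[X^2]/\mu^2\le\infty$.

\begin{theorem}\label{thm-size}
Let $X>0$ be non-degenerate with finite mean, and let $1\le j<k\le m$.
\begin{enumerate}
\item[(i)] For every $n\ge m$,
\[
\Bias_{n,m}(j,k)\ge-\frac{m-1}n\quad\text{if }k<m,\qquad\quad \Bias_{n,m}(j,m)\le\frac{2(m-1)}n.
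\]
\item[(ii)] The constant $\varepsilon$ is finite and, as $n\to\infty$,
\[
\Bias_{n,m}(j,k)=\{IG_m(j,k)-\ind\}\Big(\delta_n-\frac1n\Big)+\frac\varepsilon n+o(\delta_n).
\]
\item[(iii)] If $\sigma^2=\infty$, then $\Bias_{n,m}(j,k)\sim\{IG_m(j,k)-\ind\}\,\delta_n$. In particular, for all large $n$ the bias is positive if $k<m$ and negative if $k=m$.
\end{enumerate}
\end{theorem}

\begin{proof}
We have $(S_m-X_{m:m})S_m\le S_m^2-\sum_{i\le m}X_i^2$, and the right side has mean $m(m-1)\mu^2$. Also $\gamma_r\ge0$, because non-decreasing functions of independent variables have non-negative covariance. Hence $\sum_{r<m}\gamma_r\le m-1$. The same holds for every tilted law, so
\begin{equation}\label{eps}
|\varepsilon(z)|\le m-1\quad\text{if }k<m,\qquad\quad 0\le\varepsilon(z)\le2(m-1)\quad\text{if }k=m.
\end{equation}
By dominated convergence, $\varepsilon(z)$ is continuous at zero.

The map $z\mapsto s=-\log\Lap(z)$ is a bijection of $[0,\infty)$ with ${\rm d}s=\mu_z\dd z$, and it carries $\pi_n$ to $ne^{-ns}\dd s$. Let $v_z=\sigma_z^2/\mu_z^2$. For $z>0$ we have $\partial_z\E_z[X_{r:m}]=-\Cov_z(X_{r:m},S_m)$, and therefore ${\rm d}p_r/{\rm d}s=p_r(z)v_z-\gamma_r(z)$. Since $\sum_{r\le m}\gamma_r(z)=v_z$,
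\begin{equation}\label{dI}
\frac{{\rm d}I}{{\rm d}s}=\{I(z)-\ind\}\,v_z+\varepsilon(z).
\end{equation}
By \eqref{eps}, $I(z)-I(0)\ge-(m-1)s$ if $k<m$, and $I(z)-I(0)\le2(m-1)s$ if $k=m$. Integration against $ne^{-ns}\dd s$ proves (i).

Next, let $D(z)=\E[X(1-e^{-zX})]/\mu$. This function is increasing and concave, with $D(0)=0$. The integral of $v_z\dd s$ from $0$ to $s$ equals
\[
\log(\mu/\mu_z)=-\log\{1-D(z)\}-s.
\]
As $s\to0$ we have $z\sim s/\mu$, so concavity gives $D(z)\sim D(s/\mu)$ and $s=O(D(s/\mu))$. Integrating \eqref{dI}, we obtain
\[
I(z)-I(0)=\{I(0)-\ind\}\{D(s/\mu)-s\}+\varepsilon s+o(D(s/\mu)),\qquad s\to0.
\]
On the whole half-line the remainder is $O(1+s)$. Moreover, $\int_0^\infty D(s/\mu)\,ne^{-ns}\dd s=\delta_n\ge\delta_1/n$. For fixed $s_0>0$, the range $s>s_0$ therefore contributes $o(\delta_n)$ to the integral of the remainder. Letting $s_0\to0$ proves (ii). Part (iii) follows because $n\delta_n\to\infty$ and $0<IG_m(j,k)<1$.
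\end{proof}

When $\sigma^2<\infty$, part (ii) reads $n\Bias_{n,m}(j,k)\to IG_m(j,k)\sigma^2/\mu^2-\gamma_k+\gamma_j$. In the notation of \eqref{trm},
\begin{equation}\label{lim}
\lim_{n\to\infty}n\RB_{n,m}(r,r+1)=\frac{\sigma^2}{\mu^2}-\frac{t_{r,m}}\mu.
\end{equation}
We can now state the main result.

\begin{theorem}\label{thm-order}
Let $f$ be smooth on $(0,\infty)$. The following statements are equivalent.
\begin{enumerate}
\item[(a)] $(x\eta)'''\le0$ on $(0,\infty)$, that is, $(x^2f'/f)'''\ge0$.
\item[(b)] For every population in $\mathcal F(f)$ and all $n\ge m\ge3$, the relative bias $\RB_{n,m}(j,k)$ is non-increasing in $j$ and in $k$, over $1\le j<k\le m$.
\end{enumerate}
Moreover, suppose that (a) holds and that $X=b+Y$, where $b\ge0$ and $Y$ has density $f$. Then, for all $n\ge m\ge3$, $\RB_{n,m}(j,k)$ is strictly decreasing in $j$ and in $k$, unless $Y$ is gamma distributed. In that case it does not depend on $(j,k)$.
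\end{theorem}

\begin{proof}
\emph{Sufficiency.} All members of $\mathcal F(f)$ inherit (a), so it is enough to prove the assertion about $X=b+Y$. Tilting commutes with translation, and translating a law translates its Stein kernel. By Proposition \ref{prop-convex}, every $\tau_z$ is convex. By \eqref{flow} and continuity at $z=0$, the function $\psi_z=Q_z'/Q'$ is then non-increasing on $(0,1)$. Formulas \eqref{sp} and \eqref{mix} give
\[
1+\RB_{n,m}(r,r+1)=\int_0^\infty\frac{\mu}{\mu_z}\,
\frac{\int_0^1\psi_z(u)\,u^r(1-u)^{m-r}Q'(u)\dd u}{\int_0^1u^r(1-u)^{m-r}Q'(u)\dd u}\,\pi_n({\rm d}z).
\]
By Remark \ref{rem-cheb}, this is non-increasing in $r$. If two consecutive values are equal, then $\psi_z$ is constant for almost every $z$. The quantile functions of $Y$ and of its tilts vanish at $0+$, so they are then proportional, and $Y$ is gamma by Proposition \ref{prop-flow}. Conversely, if $Y$ is gamma with rate $\lambda$, then $\psi_z=\lambda/(\lambda+z)$ and all the values are equal.

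Finally, $\RB_{n,m}(j,k)$ is the average of $\RB_{n,m}(r,r+1)$ over $j\le r<k$, with the positive weights $IG_m(r,r+1)$. Raising $j$ removes the largest term from this average, and raising $k$ adds a new smallest term. The assertion follows.

\emph{Necessity.} Assume (b) and fix $c>0$. Put $\phi(x)=xe^{-x/c}$, which increases on $(0,c)$ and decreases on $(c,\infty)$. For $\alpha>0$ let $w_\alpha=\phi^\alpha f$. The density proportional to $w_\alpha$ lies in $\mathcal F(f)$ and has finite variance. In this proof, $\mu_\alpha$ and $\tau_\alpha$ denote its mean and Stein kernel. By (b) and \eqref{lim}, its coefficients $t_{r,m}$ are non-decreasing in $r$. Proposition \ref{prop-local} then shows that $\tau_\alpha$ is convex.

We now let $\alpha\to\infty$. The law concentrates at $c$, and $\mu_\alpha\to c$. Define
\[
G_\alpha=\Big(\frac{\alpha\tau_\alpha}c-x\Big)w_\alpha,\qquad \kappa_\alpha=1+\alpha-\frac{\alpha\mu_\alpha}c.
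\]
From $(\tau_\alpha w_\alpha)'=(\mu_\alpha-x)w_\alpha$ and $(xw_\alpha)'=(1-\eta+\alpha-\alpha x/c)w_\alpha$, we get
\begin{equation}\label{G}
G_\alpha'=(\eta-\kappa_\alpha)w_\alpha.
\end{equation}
We also have
\[
(\tau_\alpha w_\alpha)(y)=\int_0^y(\mu_\alpha-t)w_\alpha(t)\dd t=\int_y^\infty(t-\mu_\alpha)w_\alpha(t)\dd t.
\]
Using the first integral for $y<c$ and the second for $y>c$, we find that $G_\alpha(y)=O(\alpha\,\phi(y)^\alpha)$ for each fixed $y\ne c$.

Integrate \eqref{G} over $[c/2,2c]$ and divide by $\int_{c/2}^{2c}w_\alpha$. The boundary terms tend to zero, so $\kappa_\alpha\to\eta(c)$. Next, fix $x<c$, integrate \eqref{G} over $[x/2,x]$, and multiply by $\alpha/w_\alpha(x)$. The term at $x/2$ tends to zero. For continuous $\psi$, Laplace's method at an endpoint gives
\[
\alpha\int_{x/2}^x\psi(t)\{\phi(t)/\phi(x)\}^\alpha\dd t\longrightarrow\frac{\psi(x)}{1/x-1/c}.
\]
Hence, with $q(x)=x\eta(x)$,
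\[
\alpha\Big\{\frac{\alpha\tau_\alpha(x)}c-x\Big\}\longrightarrow\frac{\eta(x)-\eta(c)}{1/x-1/c}
=c\,\eta(c)-c\int_0^1q'(c+t(x-c))\dd t.
\]
The left side is convex in $x$, so the limit is convex on $(0,c)$. This means that $\int_0^1t^2q'''(c+t(x-c))\dd t\le0$ for $x<c$. Letting $x\uparrow c$ gives $q'''(c)\le0$, which is (a).
\end{proof}

The next theorem gives the sign of the bias when $k=m$. Its converse part needs only one index and one sample size.

\begin{theorem}\label{thm-sign}
Let $f$ be smooth on $(x_-,x_+)$.
\begin{enumerate}
\item[(i)] Suppose that $f$ is not a gamma density, and let $1\le j<m\le n$. If $x_+=\infty$ and $\eta$ is concave, then $\Bias_{n,m}(j,m)<0$. If $x_-=0$ and $\eta$ is convex, then $\Bias_{n,m}(j,m)>0$. In both cases the absolute bias is strictly decreasing in $n$.
\item[(ii)] Suppose that $(x_-,x_+)=(0,\infty)$, and fix any $1\le j<k\le m\le n$. If $\Bias_{n,m}(j,k)\le0$ throughout $\mathcal F(f)$, then $\eta$ is concave. If $\Bias_{n,m}(j,k)\ge0$ throughout $\mathcal F(f)$, then $\eta$ is convex.
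\end{enumerate}
\end{theorem}

\begin{proof}
(i) Consider the concave case. By Proposition \ref{prop-star}, every $h_z$ is non-decreasing. For $0\le z<z'$, \eqref{flow} shows that $Q_{z'}/Q_z$ is non-increasing. By \eqref{os} and Remark \ref{rem-cheb}, $p_r(z')/p_r(z)$ is non-increasing in $r$, strictly so unless $Q_{z'}/Q_z$ is constant. Both vectors add up to one. Hence $\omega=p_m(z')/p_m(z)\le1$, with equality only if $Q_{z'}/Q_z$ is constant, and
\[
I(z')=p_m(z')-p_j(z')\le\omega\{p_m(z)-p_j(z)\}=\omega I(z).
\]
Thus $I$ is non-increasing, and it is not constant by Proposition \ref{prop-flow}. In the convex case all these inequalities are reversed. Since $\Lap(\infty)=0$, integration by parts in \eqref{mix} gives
\[
\Bias_{n,m}(j,m)=\int_0^\infty\Lap^n(z)\dd I(z).
\]
As $I$ is continuous and $0<\Lap<1$ on $(0,\infty)$, part (i) follows.

(ii) It suffices to show that if $\eta''(x_0)\ne0$, then some member of $\mathcal F(f)$ has a bias with the sign of $\eta''(x_0)$. By scale invariance, take $x_0=1$. Choose constants $a_0,a_1,a_2$ such that
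\[
\theta(x)=\log f(x)+a_0+a_1\log x+a_2x
\]
satisfies $\theta(1)=\theta'(1)=\theta''(1)=0$. Then $\theta'''(1)=-\eta''(1)$. For large $\alpha$, the density $f_\alpha$ proportional to $x^{\alpha-1}e^{-\alpha x}e^{\theta(x)}$ belongs to $\mathcal F(f)$.

Let $\E^*$ denote expectation when the $X_i$ are independent gamma variables with shape and rate $\alpha$. Write $\widehat I$ for the estimator, and put
\[
\xi_i=\sqrt\alpha(X_i-1),\quad U=\sqrt\alpha(\widehat I-\E^*[\widehat I]),\quad V=\sqrt\alpha(\overline X-1),\quad W=\exp\sum_{i=1}^n\theta(X_i).
\]
Under the gamma law, $\widehat I$ and $\overline X$ are independent \citep{Lukacs}. So $U$, $V$ and $UV$ have mean zero. The function $R$ is Lipschitz, translation invariant and positively homogeneous. Considering the events $\overline X\ge1/2$ and $\overline X<1/2$ separately, we get
\[
\sqrt\alpha\,\widehat I=R(\xi)/\overline X\le2R(\xi)+2|V|.
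\]
Hence all moments of $\xi$, $U$ and $V$ stay bounded as $\alpha\to\infty$. If $N$ is a standard normal vector in $\mathbb R^n$, then, in distribution,
\[
\big(U,\,V,\,\alpha^{3/2}(W-1)\big)\longrightarrow\Big(R(N)-\E[R(N)],\ \overline N,\ \frac{\theta'''(1)}6\sum_iN_i^3\Big).
\]

For $Z\in\{1,U,V,UV\}$, we may pass to the limit in $\alpha^{3/2}\E^*[Z(W-1)]$. Indeed, on the event $\{\max_i|X_i-1|\le1/2\}$, the variable $\alpha^{3/2}|W-1|$ is at most a constant times $\sum_i|\xi_i|^3$, which gives uniform integrability. Off this event, use $|Z|\le\alpha\prod_i(1+X_i)$. The gamma density is $O(\sqrt\alpha)\,x^{-1}(xe^{1-x})^\alpha$, and $xe^{1-x}$ is at most a constant less than one for $|x-1|>1/2$. Also, $(1+x)(1+e^{\theta(x)})x^{-1}(xe^{1-x})^{\alpha_1}$ is integrable for some fixed $\alpha_1$. So the contribution off the event is exponentially small.

For any population, $IG_m(j,k)=\E[\widehat I\,\overline X]/\mu$, so the bias equals $-\Cov(\widehat I,\overline X)/\mu$ \citep{HR}. Under $f_\alpha$ we have $\mu\to1$ and
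\[
\alpha\Cov(\widehat I,\overline X)=\frac{\E^*[UV(W-1)]}{\E^*[W]}-\frac{\E^*[U(W-1)]\,\E^*[V(W-1)]}{(\E^*[W])^2}.
\]
Here $\E^*[W]\to1$ and the last term is $O(\alpha^{-3})$. Therefore
\[
\alpha^{5/2}\Bias_{n,m}(j,k)\longrightarrow\frac{\eta''(1)}6\,\E\Big[\{R(N)-\E[R(N)]\}\,\overline N\sum_iN_i^3\Big].
\]
Let $e_i=N_i-\overline N$. The vector $e$ is independent of $\overline N$, we have $R(N)=R(e)$, and
\[
\sum_iN_i^3=\sum_ie_i^3+3\overline N|e|^2+n\overline N^3.
\]
The last expectation thus equals $(3/n)\Cov(R(e),|e|^2)$. The length $|e|$ is independent of $e/|e|$, with $\E|e|^2=n-1$ and $\E|e|^3=n\,\E|e|$. By homogeneity, $\Cov(R(e),|e|^2)=\E[R(N)]>0$. The limit is $\eta''(1)\E[R(N)]/(2n)$, which has the required sign.
\end{proof}

\begin{remark}
For a gamma population, $\eta$ is both concave and convex. The proof of Theorem \ref{thm-sign}(i) then gives $\Bias_{n,m}(j,m)=0$, and Theorem \ref{thm-order} extends this to all $(j,k)$. This is the unbiasedness theorem of \cite{VS-ext}. For every other density satisfying (a), and any fixed $n$, $m$ and $j$, at most one value of $k$ gives an unbiased estimator.
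\end{remark}

We now combine the three theorems to describe the signs for all pairs.

\begin{corollary}\label{cor-all}
Let $X=b+Y$, where $b\ge0$ and $Y$ has a smooth density on $(0,\infty)$ whose function $\eta$ satisfies $(x\eta)'''\le0$. Put $\alpha_0=1-\eta(0+)$, and suppose that $X$ is not gamma distributed.
\begin{enumerate}
\item[(i)] For all $n\ge m$, every pair $(j,m)$ has negative bias. If $(j,k)$ has negative bias, then so does every pair $(j',k')$ with $j'\ge j$ and $k'\ge k$.
\item[(ii)] We have $\Bias_{n,m}(j,k)<0$ for all $1\le j<k\le m\le n$ if and only if
\begin{equation}\label{crit}
\alpha_0\,\sigma^2\le\mu(\mu-b).
\end{equation}
\item[(iii)] If \eqref{crit} fails, then $\Bias_{n,m}(1,2)>0$ for every large $m$ and all $n\ge n_0(m)$. It always fails when $b=0$.
\end{enumerate}
\end{corollary}

\begin{proof}
(i) With a superscript for quantities belonging to $Y$, we have $h_z(x)=h_z^Y(x-b)(1-b/x)$. This is non-decreasing by Propositions \ref{prop-star} and \ref{prop-convex}. So the proof of Theorem \ref{thm-sign}(i) applies to $X$. The second claim follows from Theorem \ref{thm-order}.

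(ii) and (iii). Let $\nu_z=\mu_z-b$. We first check that $\sigma_z^2/\nu_z^2$ is non-increasing. For $z<z'$, the ratio $Q^Y_{z'}/Q^Y_z$ is non-increasing. So $Q^Y_{z'}/\nu_{z'}-Q^Y_z/\nu_z$, whose integral is zero, is first non-negative and then non-positive. Multiplying it by the increasing function $Q^Y_{z'}/\nu_{z'}+Q^Y_z/\nu_z$ and integrating proves the claim. Consequently,
\[
H(z)=\frac{\sigma_z^2}{\mu_z\nu_z}=\frac{\sigma_z^2}{\nu_z^2}\cdot\frac{\nu_z}{b+\nu_z}
\]
is non-increasing, and it is strictly decreasing if $b>0$.

Assume \eqref{crit}, that is, $H(0)\le1/\alpha_0$. Tilting does not change $\alpha_0$, so $\tau_z'\ge\nu_z/\alpha_0$ by Proposition \ref{prop-convex}. By \eqref{flow},
\[
\partial_z\log\frac{Q_z'(u)}{\mu_z}=\frac{\sigma_z^2}{\mu_z}-\tau_z'(Q_z(u))\le\nu_z\Big\{H(z)-\frac1{\alpha_0}\Big\}\le0.
\]
If $b=0$, this gives $Q_z/\mu_z\le Q/\mu$. Both sides have integral one, so they are equal and $X$ is gamma, which was excluded. Hence $b>0$, and the last inequality of the display is strict for $z>0$. By \eqref{sp}, $I(z)<I(0)$ for all $z>0$ and all $j<k\le m$. The bias is then negative by \eqref{mix}.

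Now suppose that \eqref{crit} fails. If $\sigma^2=\infty$, apply Theorem \ref{thm-size}(iii) with $m\ge3$. If $\sigma^2<\infty$, then \eqref{lim} and Propositions \ref{prop-convex} and \ref{prop-local} give
\[
\lim_{m\to\infty}\lim_{n\to\infty}n\RB_{n,m}(1,2)=\frac{\sigma^2}{\mu^2}-\frac{\mu-b}{\alpha_0\mu}>0.\qedhere
\]
\end{proof}

\section{Illustrative exact calculations}\label{sec4}

Consider the Pareto population $\mathbb P(X>x)=x^{-\beta}$, $x\ge1$, with $\beta>1$. Then $X=1+Y$, and for $Y$ we have $\eta(y)=(\beta+1)y/(1+y)$. So $(y\eta)'''=-6(\beta+1)(1+y)^{-4}<0$ and $\alpha_0=1$. Moreover, $\mu(\mu-1)=\beta/(\beta-1)^2$, while $\sigma^2=\beta/\{(\beta-1)^2(\beta-2)\}$ for $\beta>2$ and $\sigma^2=\infty$ otherwise. By Corollary \ref{cor-all},
\[
\Bias_{n,m}(j,k)<0\ \text{ for all }1\le j<k\le m\le n\quad\Longleftrightarrow\quad\beta\ge3.
\]

For $\beta>2$, the limit \eqref{lim} is explicit. We have $\tau(x)=x(x-1)/(\beta-1)$, and $t_{r,m}$ is the average of $\tau'(Q(u))$ with the weight in \eqref{sp}. Evaluating the beta integrals gives
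\[
\lim_{n\to\infty}n\RB_{n,m}(r,r+1)=\frac1\beta\Big\{\frac{\beta-1}{\beta-2}-2\prod_{i=m-r}^m\frac{\beta i-1}{\beta i-2}\Big\}.
\]
Table \ref{tab1} lists these values for $m=4$. Each row decreases, as Theorem \ref{thm-order} requires, and the positive entries disappear as the tail becomes lighter.

\begin{table}[!ht]
\centering
\caption{Exact values of $\lim_n n\RB_{n,4}(j,k)$ for Pareto populations.}
\label{tab1}
\begin{tabular}{cccc}
\toprule
$\beta$ & $(j,k)=(1,2)$ & $(2,3)$ & $(3,4)$\\
\midrule
$9/4$ & $132/133$ & $428/855$ & $-364/57$\\
$5/2$ & $3/22$ & $-12/55$ & $-168/55$\\
$3$ & $-6/35$ & $-8/21$ & $-10/7$\\
\bottomrule
\end{tabular}
\end{table}

For $\beta\le2$, Theorem \ref{thm-size}(iii) applies, with
\[
\delta_n\sim\frac{\pi\beta\mu^{-\beta}}{\sin\{\pi(\beta-1)\}}\,n^{1-\beta}\quad(1<\beta<2),\qquad
\delta_n=\frac{\log(1+2n)}{2n}\quad(\beta=2).
\]

The bias of a trimmed estimator can change sign with $n$. Take $\beta=2$, for which $IG_3(1,2)=1/15$. The ratios $U=X_{1:3}/X_{2:3}$ and $V=X_{2:3}/X_{3:3}$ are independent, with densities $4u^3$ and $2v$ on $(0,1)$. For $n=3$, Jensen's inequality in $V$ and the bound $(u+5/2)^{-1}\le2(1-u)/5+2u/7$ give
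\[
\E[\widehat{IG}_3(1,2)]=\E\Big[\frac{(1-U)V}{1+(1+U)V}\Big]\le\E\Big[\frac{1-U}{U+5/2}\Big]\le\frac{34}{525}<\frac1{15}.
\]
The bias is therefore negative at $n=3$, although it is positive for all large $n$.

\section{Application to income models}\label{sec5}

The hypotheses of Section \ref{sec3} can be checked by differentiation. Table \ref{tab2} does this for several models. Scale parameters may be omitted, and the remaining parameters are assumed to give a finite mean.

\begin{table}[!ht]
\centering
\small
\caption{The two criteria for standard income models.}
\label{tab2}
\begin{tabular}{llll}
\toprule
Model & $f(x)$ proportional to & $\eta''$ & $(x\eta)'''$\\
\midrule
Gamma & $x^{a-1}e^{-x}$ & $0$ & $0$\\
Generalized inverse Gaussian & $x^{a-1}e^{-\lambda x-1/x}$ & $-2x^{-3}$ & $0$\\
Lognormal & $x^{-1}e^{-(\log x)^2/(2v)}$ & $-1/(vx^2)$ & $-1/(vx^2)$\\
Beta prime & $x^{a-1}(1+x)^{-c}$ & $-2c(1+x)^{-3}$ & $-6c(1+x)^{-4}$\\
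Generalized gamma & $x^{a-1}e^{-x^p}$ & $p^2(p-1)x^{p-2}$ & $p^2(p^2-1)x^{p-2}$\\
\bottomrule
\end{tabular}
\end{table}

The relative biases are strictly ordered, at every sample size, for generalized inverse Gaussian, lognormal and beta prime populations. The same holds for generalized gamma populations with $-1\le p<1$, $p\ne0$. By Corollary \ref{cor-all}(iii), each of these populations has trimmed estimators that overstate inequality, even though all its estimators with $k=m$ understate it. For $p<-1$ the function $\eta$ is concave but condition (a) fails, so the criteria in Theorems \ref{thm-order} and \ref{thm-sign} are distinct.

For $p>1$, which includes the Weibull laws with shape greater than one, Theorem \ref{thm-sign} shows that $\widehat{IG}_m(j,m)$ is biased upward at every sample size. \cite{VS-lin} reported a simulated bias of fluctuating sign for $\widehat{IG}_5(1,5)$ under a Weibull law with shape $1.6$. The true bias is positive and strictly decreasing in $n$.

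\section{Concluding remarks}\label{sec6}

We have shown that gamma unbiasedness is the equality case of finite-sample inequalities for the whole array of extended Gini index estimators. The sign of $(x^2f'/f)'''$ governs the ordering of the relative biases, and the sign of $(xf'/f)''$ governs the direction of the bias when $k=m$. Under infinite variance, discarding the largest order statistic leaves the order $\delta_n$ of the bias unchanged and reverses its sign.

The necessity statements in Theorems \ref{thm-order} and \ref{thm-sign} refer to the family $\mathcal F(f)$, and are not claimed for a single population. When $\eta$ is neither concave nor convex, as for the log-logistic law with finite mean, we obtain for that population only the conclusions of Theorem \ref{thm-size}. When \eqref{crit} fails, Corollary \ref{cor-all} gives the shape of the boundary between upward and downward bias, but we have no closed form for its position at a finite $n$.

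\end{document}
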